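\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the Tradeoff between Load and Request Distance for\\ Heavily Loaded Spatial Power of Two Choice Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the allocation of $m$ users to $n$ arbitrarily placed servers on a two-dimensional torus of area $n$, where $m$ may be arbitrarily large. Under a power of two (POT) policy, a user samples two servers without looking at the loads and joins the less loaded one, breaking ties at random. The policy is \emph{fair} if all servers are sampled equally often. Let $W$ be the optimal transport distance from the user distribution to the servers. Suppose that users are uniform, that $m\ge n\log n$, and that $D\ge 2W+C$ for an absolute constant $C$. We prove that, among fair POT policies with expected request distance at most $D$, the smallest achievable excess of the maximum load over $m/n$ is
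\[
\Theta\Big(\log\log n+\frac{\log n}{\log D}\Big).
\]
The upper bound holds for every $m$ and every user distribution. It follows from a general theorem on heavy-tailed, translation invariant sampling, which allows the expansion of the sampling graph to be polynomially small. We also analyze sampling with probability proportional to $(\text{distance})^{-\alpha}$ when the servers form a grid. For $m\ge n\log n$, the excess load is $\Theta(\log\log n)$ if $0\le\alpha<2$, $\Theta(\log n/\log\log n)$ if $\alpha=2$, and $\Theta(\log n)$ if $2<\alpha<4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Edge computing platforms, content caches and sensor networks serve users who are scattered over a region from servers scattered over the same region. An assignment of users to servers in such a network is judged by two quantities. One is the largest \emph{load} on a server. The other is the \emph{request distance} between a user and its server, which determines latency and energy use. Users typically far outnumber servers, so the relevant measure of balance is the \emph{overload}, the excess of the maximum load over the average.

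Without geometry, the problem is well understood as a balls and bins process. If each of $m$ balls goes to the less loaded of two uniformly random bins out of $n$, the overload is $O(\log\log n)$ with high probability. Azar et al.\ \cite{abku} proved this for $m=n$, and Berenbrink et al.\ \cite{bcsv} proved it for every $m$. The second result means that this \emph{Power of Two} (POT) rule does not deteriorate however long it runs. However, its two samples are usually far from the user.

Panigrahy, Basu, Towsley, Swami and Leung \cite{source} asked whether the balance of POT can be combined with short distances. For $m=n$ they showed that sampling the two nearest servers (sPOT) gives maximum load $\Omega(\log n/\log\log n)$. They then proposed sampling among the $k$ nearest servers ($k$-sPOT), or with inverse-square weights (dPOT) as in small world routing \cite{kleinberg}, and evaluated both by simulation. For $m=n$, the effect of restricted sampling is described by Kenthapadi and Panigrahy \cite{kp}, whose bounds depend only on the degree of the graph of sampled pairs. Pourmiri et al.\ \cite{pourmiri} study a related tradeoff in cache networks.

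For large $m$ the degree no longer determines the answer, because whole regions can drift above the average. Peres, Talwar and Wieder \cite{ptw} bound the overload by $O(\log n)$ divided by the edge expansion. Such a bound is never below $\log n$, and it is polynomial in $n$ when the sampled pairs are short. The drift is real: Okechukwu \cite{ok1} proves a polynomial lower bound on the spread of the loads on a cycle. Polylogarithmic bounds are known for strategies that use more than the two sampled loads \cite{bf,ok2}. A logarithmic bound on the torus is known when sampled servers may average their existing loads \cite{kraizberg}. These results leave the following question. \emph{For a given budget on request distance, how small an overload can a POT policy maintain for arbitrarily many users?}

We answer this question up to constant factors for \emph{fair} policies, meaning those that sample every server equally often. Distances are scaled so that there is one server per unit area. We write $W$ for the optimal transport distance from users to servers, which is a lower bound on the long-run request distance of any balanced allocation. Our results are the following.
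\begin{enumerate}
\item A load bound for heavy-tailed sampling, valid for every $m$.
\begin{itemize}
\item Consider a translation invariant sampling kernel with entries $O(1/\Delta)$ that satisfies the tail condition of Definition~\ref{def:adm}. Its overload is $O(\log\log n+\log n/\log\Delta)$ (Theorem~\ref{th:main}). The expansion may be as small as $n^{-\theta}$ for any fixed $\theta<1$.
\end{itemize}
\item The tradeoff between overload and request distance, for budgets $D\ge 2W+C$.
\begin{itemize}
\item For every server placement, user distribution and $m$, an explicit fair POT policy has request distance at most $D$ and overload $O(\log\log n+\log n/\log D)$ (Theorem~\ref{th:upper}).
\item For uniform users and $m\ge n\log n$, every fair POT policy within the budget has overload at least of this order (Theorem~\ref{th:lower}). In this setting, doubly logarithmic overload is therefore attainable exactly when $D\ge n^{\Omega(1/\log\log n)}$.
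\end{itemize}
\item An analysis of decay based sampling on the grid.
\begin{itemize}
\item We find the order of the overload for each decay exponent $0\le\alpha<4$ and all $m\ge n\log n$ (Theorem~\ref{th:dpot}). For dPOT itself it is $\log n/\log\log n$, so on the grid dPOT does not match POT asymptotically.
\end{itemize}
\end{enumerate}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} proves the general load bound, Section~\ref{sec:tradeoff} establishes the tradeoff, and Section~\ref{sec:dpot} treats dPOT. Section~\ref{sec:con} concludes.

\section{Technical Preliminaries}\label{sec:prelim}

Logarithms are natural, $x_+=\max(x,0)$, and $n$ is assumed to be large. The letters $C$ and $c$ denote positive constants that may change from line to line. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in $m$.

\subsection{Users and Servers}
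The region $\mathcal D$ is a square of side $\sqrt n$ with wrap-around. It contains $n$ servers at arbitrary positions. In the \emph{grid placement}, $\sqrt n$ is an integer and the servers occupy the integer points. Users arrive one at a time at independent locations with a common law $\mu$.

\subsection{User Allocation Policies}
Under a \emph{POT policy}, every user samples two distinct servers by the same rule, which uses only the user's location and private randomness. The user joins the less loaded server, and a tie is broken by a fair coin. The policy is \emph{fair} if each server is sampled with probability $2/n$. Classical POT (without replacement) is fair. So are sPOT, $k$-sPOT and dPOT on the grid with uniform users.

\subsection{Performance Metrics}
\begin{definition}
Let $L_m(v)$ be the load of server $v$ after $m$ users. The \emph{overload} is $O_m=\max_vL_m(v)-m/n$. The \emph{expected request distance} is the expected distance from a user to its server, averaged over the $m$ users.
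\end{definition}

Put $S_m^2=\sum_v(L_m(v)-m/n)^2$, and let $\{u,v\}$ be the next sampled pair. Since $2\min(a,b)=a+b-|a-b|$, every fair POT policy satisfies the standard identity
\begin{equation}\label{eq:energy}
\E[S_{m+1}^2-S_m^2\mid L_m]=1-\frac1n-\E\big[\,|L_m(u)-L_m(v)|\ \big|\ L_m\big].
\end{equation}
We also need the following lower bound of V\"ocking \cite{vocking}.

\begin{proposition}\label{prop:vocking}
Suppose that $n$ balls are placed online into $n$ empty bins. Each ball must go to one of a pair of bins, and the pairs are independent with an arbitrary common distribution. Then for any placement rule the maximum load is $\Omega(\log\log n)$ w.h.p.
\end{proposition}

\subsection{Geometric Structures}
\subsubsection{Optimal transport}
Let $W$ be the least expected distance over all couplings of a point of law $\mu$ with a uniformly random server. Under any allocation, the server of a randomly chosen user is within total variation distance $n\E O_m/m$ of uniform. The expected request distance is therefore at least $W-n^{3/2}\E O_m/m$.

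\subsubsection{Space-filling order}
The Hilbert curve is a surjection $\chi:\mathbb R/n\Z\to\mathcal D$ with $d(\chi(t),\chi(t'))\le C|t-t'|^{1/2}$. As in \cite{pb}, choose a preimage of each server and label the servers $s_i$, $i\in\Z_n$, in the cyclic order of the preimages. The arcs from the $i$th to the $(i+k)$th preimage have average length $k$. By Jensen's inequality,
\begin{equation}\label{eq:curve}
\frac1n\sum_{i\in\Z_n}d(s_i,s_{i+k})\le C\sqrt k\qquad(1\le k<n).
\end{equation}

\subsection{Sampling Kernels}
Label the servers by an abelian group $G$ of order $n$. A \emph{kernel} is a probability vector $p$ on $G$ with $p(0)=0$ and $p(x)=p(-x)$. A POT policy \emph{has kernel $p$} if its pair is distributed as $\{u,u+\xi\}$, where $u$ is uniform and $\xi\sim p$ is independent of $u$. Such a policy is fair. For a probability vector $f$ on $G$, let $\hat f(x)=\sum_yf(y)f(y+x)$.

\begin{definition}\label{def:adm}
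Let $\Delta\in[2,n]$, $\theta\in[1/2,1)$ and $\kappa\in(0,1]$, and put
\[
\eps(V)=\kappa\min\{1,(\Delta/V)^\theta\}.
\]
A kernel $p$ is \emph{$(\Delta,\theta,\kappa)$-admissible} if $\max p\le1/(\kappa\Delta)$ and, for every real $V\in[1,n]$, there is a probability vector $f_V$ with
\[
\max f_V\le1/V\qquad\text{and}\qquad p(x)\ge\eps(V)\hat f_V(x)\quad\text{for all }x\ne0.
\]
\end{definition}

Informally, at least a fraction of order $V^{-\theta}$ of the users draw both samples from a pool of $V$ or more servers.

\section{Power of Two Policy with an Admissible Kernel}\label{sec:main}

In this section $p$ is $(\Delta,\theta,\kappa)$-admissible, all constants depend only on $\theta$ and $\kappa$, and
\[
\gamma=(1-\theta)/16.
\]
The proof exploits a difference of time scales. Random arrivals need time of order $V$ to disturb an average over $V$ servers, while the pools of size $V$ act in time of order $V^\theta$. We first use this to show that a typical server is close to the mean. We then pass from typical servers to all servers, one scale at a time. This halves any given bound on the load deviation that is large compared to $\log n$. A final pass gives the sharp bound.

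\subsection{Coupling and Concentration}

We work in continuous time. Each ordered pair $(u,v)$ has a Poisson clock of rate $p(v-u)$. When it rings, $h(u)$ increases by one if $h(u)\le h(v)$, and otherwise $h(v)$ does. We call $h_s\in\Z^G$ the \emph{load process}. Its total rate is $n$, and its jump chain is the POT policy. We write $\bar x$ for the average of a vector $x$.

An \emph{auxiliary process} $g$ is specified by symmetric rates $p'$ with $p/2\le p'\le p$, and by a non-increasing step function $\rho:\mathbb R\to[0,1]$ with finitely many steps. It has pair clocks of rates $p'(v-u)$, which act as above. In addition, each server has a rate one clock with uniform marks in $[0,1]$. A ring of this clock at $v$ at time $s$ increases $g(v)$ by one if the mark is at most $\rho(g(v)-s)$. The load process is the case $p'=p$, $\rho=0$. Every coordinate increases at rate at most $3$.

The first lemma records the properties of the basic coupling (compare \cite{liggett}).

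\begin{lemma}\label{lem:couple}
(a) If the same pair rings in two states $x$ and $\tilde x$, then $\sum_v\Psi(x(v)-\tilde x(v))$ does not increase, for any convex $\Psi$.

(b) Let $g,\tilde g$ be auxiliary processes with the same $p'$ and the same clocks. If $\rho\le\tilde\rho$, the relation $g\le\tilde g$ is preserved. If $\rho=\tilde\rho$, then $\|g-\tilde g\|_1$ does not increase.
\end{lemma}
\begin{proof}
Let $\phi=x-\tilde x$. It changes only if $x$ is increased at one endpoint $a$ and $\tilde x$ at the other endpoint $b$. Then $x(a)\le x(b)$ and $\tilde x(b)\le\tilde x(a)$, and one of these inequalities is strict. So $\phi(b)\ge\phi(a)+1$, and one unit of $\phi$ moves from $b$ to $a$. This proves (a), and also (b) at pair rings.

At a server ring the update is $j\mapsto j+\one\{\text{mark}\le\rho(j-s)\}$. This map is non-decreasing and $1$-Lipschitz on $\Z$, and it is monotone in $\rho$.
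\end{proof}

The next lemma is related to a bound of Aldous \cite{aldous} for hitting times of monotone chains. There too, monotonicity turns a bound on the drift into a bound on the variance.

\begin{lemma}\label{lem:conc}
Run an auxiliary process for a duration $t$, from any deterministic state and starting time. Let $f$ be a probability vector with $\max f\le b$, and let $\psi$ be non-decreasing and $1$-Lipschitz. Then the final value of $F(g)=\sum_vf(v)\psi(g(v))$ satisfies $\Var F\le3bt$ and
\[
\Pr\big[\,|F-\E F|>4\sqrt{btz}+2bz\,\big]\le2e^{-z}\qquad(z>0).
\]
\end{lemma}
\begin{proof}
By translating $\rho$, assume that the starting time is $0$. Let $H(s,x)=\E[F(g_t)\mid g_s=x]$, and let $J_v=H(s,x+e_v)-H(s,x)$, where $e_v$ is a unit vector. Lemma~\ref{lem:couple}(b) gives $0\le J_v\le b$.

Take the process started from $x$ at time $s-\delta$ and delay all its clocks by $\delta$. The result is a process started from $x$ at time $s$, with $\rho(\cdot+\delta)\le\rho$ in place of $\rho$. Hence
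\[
H(s-\delta,x)\le\E[F(g_{t+\delta})\mid g_s=x]\le H(s,x)+3\delta.
\]
Let $r_v$ be the jump rate of coordinate $v$. The backward equation now gives $\sum_vr_vJ_v=-\partial_sH\le3$ for almost every $s$, and so $\sum_vr_vJ_v^2\le3b$.

Thus the martingale $H(s,g_s)$ has jumps at most $b$ and predictable quadratic variation at most $3bt$. This gives the variance bound. Since $e^y-1-y\le y^2$ for $|y|\le1$, it also gives $\E e^{\lambda(F-\E F)}\le e^{3bt\lambda^2}$ for $|\lambda|\le1/b$. Apply Markov's inequality with $|\lambda|=\min\{\sqrt{z/(3bt)},1/b\}$.
\end{proof}

\subsection{Load of a Typical Server}

An auxiliary process started from a constant vector has a translation invariant law. We define its \emph{width} as $w(s)=\E|g_s(0)-\E g_s(0)|$. The next lemma shows that if the loads stay in a range of order $N$, then the width is much smaller than $N$.

\begin{lemma}\label{lem:width}
Let $g$ be an auxiliary process started from a constant vector. Let $N\ge1$ and $\tau\le4Nn^\theta/\kappa$. Suppose that for each $s\le\tau$ there is a number $c_s$ with
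\begin{equation}\label{eq:range}
\E\big(|g_s(0)-c_s|-10N\big)_+\le1/n.
\end{equation}
Then for all $V\in[1,n]$ and $0<t\le\tau$,
\[
\frac1t\int_0^tw(s)\,ds\le\frac4{\eps(V)}+CNV^{-\gamma}.
\]
\end{lemma}
\begin{proof}
For a scale $V\in[1,n]$ and a level $\ell\in\Z$, put $F_\ell(x)=\sum_vf_V(v)\one\{x(v)\ge\ell\}$. Call $\ell$ \emph{central} at time $s$ if $|\ell-c_s|\le10N+1$. There are at most $23N$ central levels. By \eqref{eq:range}, the sum of $\E F_\ell(g_s)$ over the higher levels and of $1-\E F_\ell(g_s)$ over the lower levels is at most $1/n$.

\smallskip\noindent\emph{Step 1: recent arrivals barely affect the $F_\ell$.}
Let $y\ge1$, $s\le\tau$, $s'=(s-Ny)_+$ and $F'_\ell=\E[F_\ell(g_s)\mid g_{s'}]$. We claim that
\begin{equation}\label{eq:recent}
\sum_\ell\E|F_\ell(g_s)-F'_\ell|\le CN\lambda,\qquad\text{where }\lambda=(y/V)^{1/4}.
\end{equation}
The non-central levels contribute at most $2/n\le2\lambda$. So the claim is trivial if $\lambda\ge1$.

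Otherwise, split the central levels into at most $23N/k+1$ intervals $B$ of at most $k=\lceil N\lambda\rceil$ levels each. Lemma~\ref{lem:conc} applies to $\sum_{\ell\in B}F_\ell$ and bounds its conditional standard deviation by $\sqrt{3N}\lambda^2$. Also,
\[
\sum_{\ell\in B}|F_\ell-F'_\ell|\le\Big|\sum_{\ell\in B}(F_\ell-F'_\ell)\Big|+k\,(\operatorname{osc}_BF+\operatorname{osc}_BF'),
\]
where $\operatorname{osc}_B$ is the maximum minus the minimum over $B$. Both sequences are monotone in $\ell$ with values in $[0,1]$, so all the oscillations sum to at most $2$. If $N\lambda\ge1$, the total is at most $(24/\lambda)\sqrt{3N}\lambda^2+4N\lambda$. If $N\lambda<1$, then $k=1$, the oscillations vanish, and the total is at most $23N\sqrt{3N}\lambda^2$. Both cases give \eqref{eq:recent}.

\smallskip\noindent\emph{Step 2: two copies.}
Let $g,\tilde g$ be copies of the process whose clocks are independent until time $(s-Ny)_+$ and identical afterwards. Define $\delta(y)$ as the supremum over $s\le\tau$ of $\E|g_s(0)-\tilde g_s(0)|$. Then $\delta(y)=0$ for $y\ge\tau/N$.

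We have $\sum_\ell|F_\ell(x)-F_\ell(\tilde x)|\le\sum_vf_V(v)|x(v)-\tilde x(v)|$. So by Jensen's inequality, the conditional means of the two copies satisfy $\sum_\ell\E|F'_\ell-\tilde F'_\ell|\le\delta(y)$. This statement involves only the two independent states at time $(s-Ny)_+$. Together with \eqref{eq:recent}, it shows that \emph{any} two copies that are independent until that time satisfy
\begin{equation}\label{eq:two}
\sum_\ell\E|F_\ell(g_s)-F_\ell(\tilde g_s)|\le\delta(y)+CN(y/V)^{1/4}.
\end{equation}

\smallskip\noindent\emph{Step 3: discrepancies cancel.}
Fix $1\le y<\tau/N$ and $s\in(Ny,\tau]$, and take the coupling that defines $\delta(y)$. In this step use the scale $V=y^{(1+\theta)/(2\theta)}$, which is at most $Cn^{(1+\theta)/2}\le n$. At time $r$ put
\[
P_\ell=\sum_vf_V(v)\one\{\tilde g_r(v)<\ell\le g_r(v)\},\qquad
Q_\ell=\sum_vf_V(v)\one\{g_r(v)<\ell\le\tilde g_r(v)\}.
\]
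Let $\Lambda(r)=\E|g_r(0)-\tilde g_r(0)|=\sum_\ell\E(P_\ell+Q_\ell)$. On $[s-Ny,s]$ this function is non-increasing, and it is at most $22N$ by \eqref{eq:range}.

Suppose that $\tilde g(u)<\ell\le g(u)$ and $g(v)<\ell\le\tilde g(v)$. A ring of $(u,v)$ or $(v,u)$ then increases $g(v)$ and $\tilde g(u)$, which lowers $\|g-\tilde g\|_1$ by $2$. Since $p'\ge\frac12\eps(V)\hat f_V$ away from $0$, translation invariance gives
\[
-\Lambda'(r)\ge2\eps(V)\sup_\ell\E[P_\ell Q_\ell]
\]
for almost every $r\in[s-Ny,s]$. So at some $r$ in this interval, $\E[P_\ell Q_\ell]\le11/(\eps(V)y)$ for all $\ell$.

Now use $P_\ell+Q_\ell=|P_\ell-Q_\ell|+2\min(P_\ell,Q_\ell)$. Since $P_\ell-Q_\ell=F_\ell(g_r)-F_\ell(\tilde g_r)$, the first terms are bounded by \eqref{eq:two} at time $r$, with $2y$ in place of $y$. For central levels, $\E\min(P_\ell,Q_\ell)\le\sqrt{\E[P_\ell Q_\ell]}$. The minima at the other levels contribute at most $2/n$. Therefore
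\[
\Lambda(s)\le\Lambda(r)\le\delta(2y)+CN(y/V)^{1/4}+\frac{CN}{\sqrt{\eps(V)y}}\le\delta(2y)+CNy^{-2\gamma}.
\]
Taking the supremum over $s$ gives $\delta(y)\le\delta(2y)+CNy^{-2\gamma}$. Summing along $y,2y,4y,\dots$ yields
\begin{equation}\label{eq:delta}
\delta(y)\le CNy^{-2\gamma}\qquad(y\ge1).
\end{equation}

\smallskip\noindent\emph{Step 4: the variance.}
Let $V$ be as in the statement. Apply \eqref{eq:two} to fully independent copies with $y=\sqrt V$. By \eqref{eq:delta} and Jensen's inequality, $\sum_\ell\E|F_\ell(g_s)-\E F_\ell(g_s)|\le CNV^{-\gamma}$. Hence
\begin{align*}
\sum_x\hat f_V(x)\,\E|g_s(0)-g_s(x)|&=2\sum_\ell\E[F_\ell(1-F_\ell)]\\
&\ge2\sum_\ell\E F_\ell\,(1-\E F_\ell)-CNV^{-\gamma}\ \ge\ w(s)-CNV^{-\gamma}.
\end{align*}
For the last inequality, note that $2\sum_\ell\E F_\ell(1-\E F_\ell)$ is the mean distance between two independent copies of $g_s(0)$.

As in \eqref{eq:energy}, the pair clocks contribute $\sum_xp'(x)(1-\E|g_s(0)-g_s(x)|)$ to the derivative of $\Var g_s(0)$. The server clocks contribute $\E\rho+2\operatorname{Cov}(\rho,g_s(0))$, where $\rho=\rho(g_s(0)-s)$. This is at most $1$ because $\rho$ is non-increasing. Thus
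\[
\frac d{ds}\Var g_s(0)\le2-\frac{\eps(V)}2\big(w(s)-CNV^{-\gamma}\big).
\]
The variance starts at zero and is non-negative, so integration over $[0,t]$ proves the lemma.
\end{proof}

\subsection{From Large Scales to Small Scales}

Define $\pi(\Gamma)=\sup_m\Pr[\max_v|L_m(v)-m/n|>\Gamma]$. Throughout this subsection we assume that
\begin{equation}\label{eq:standing}
\pi(\Gamma)\le e^{-z},\qquad24\log(n\Gamma)\le z\le\Gamma,\qquad20\le K\le n^\gamma.
\end{equation}
The constants do not depend on $\Gamma$, $z$ or $K$. With $C$ as in Lemma~\ref{lem:width}, put
\[
N=K\Gamma,\qquad V_*=\max\{\Delta,\sqrt{\log n}\},\qquad\omega=\frac4{\eps(V_*)}+CNV_*^{-\gamma}.
\]

For $V\in[2,n]$, write $\frac12\eps(V)\hat f_V(x)\one\{x\ne0\}=\eta_Vq_V(x)$, where $q_V$ is a kernel. Then $\eps(V)/4\le\eta_V\le\eps(V)/2$, $\max q_V\le2/V$ and $p-\eta_Vq_V\ge p/2$. The kernel $q_n$ is uniform on $G\setminus\{0\}$. Put
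\[
\tau_V=N/\eta_V,\qquad V'=V^{(1+\theta)/2},\qquad y_V=\omega+\sqrt{Nz}\,V^{-4\gamma}.
\]
All the $\tau_V$ are at most $\tau_*=4Nn^\theta/\kappa$. Let $T=\lceil\tau_*\log n\rceil$, so that $T\le n^2\Gamma$. Since $\tau_V\le CNV^\theta$,
\begin{equation}\label{eq:dev}
4\sqrt{btz}+2bz\le Cy_V\qquad\text{whenever }t\le\tau_V\text{ and }b\le2/V'.
\end{equation}

Fix $m_0\ge0$, start the load process from $h_0=L_{m_0}-\lfloor m_0/n\rfloor$, and put $X_s(v)=h_s(v)-s$. Let $\mathcal R$ be the event that at all integer times $k\le3T$,
\[
\max_v|h_k(v)-\bar h_k|\le\Gamma\qquad\text{and}\qquad|\bar h_k-k|\le1+\sqrt{Nz}\,n^{-4\gamma}.
\]
At any fixed time up to $3T$, these conditions fail with probability at most $3e^{-z}$, by \eqref{eq:standing} and Lemma~\ref{lem:conc}. So $\Pr[\mathcal R^c]\le CTe^{-z}$. On $\mathcal R$ we have $|X_s(v)|\le2\Gamma$ for all $v$ and all $s\le3T$.

We will also use the following construction of the load process \emph{at scale $V$}. Use pair clocks of rates $p-\eta_Vq_V$. Let a server ring at $u$ increase $h(u)$ when its mark is at most
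\begin{equation}\label{eq:rate}
r_u(h)=\eta_V\sum_vq_V(v-u)\big(\one\{h(u)\le h(v)\}+\one\{h(u)<h(v)\}\big)\le2\eta_V.
\end{equation}
The jump rates are unchanged, and hence so is the law of $h$.

\begin{lemma}\label{lem:apply}
The bound $\frac1t\int_0^tw(s)\,ds\le\omega$ holds in each of the following cases:
\begin{itemize}
\item[(a)] for the load process $h^\circ$ started from zero, and $t\le\tau_*$;
\item[(b)] for an auxiliary process $g$ started from a constant vector, with $p'=p-\eta_Vq_V$ and $\rho\le2\eta_V$, and $t\le\tau_V$.
\end{itemize}
Moreover, $\E|h^\circ_t(0)-t|\le2\omega$ for $t\le\tau_*$.
\end{lemma}
\begin{proof}
We check \eqref{eq:range}. For $s\le\tau_*$ we have $\E h^\circ_s(0)=s$, $\Var h^\circ_s(0)\le3s$ and $\Pr[|h^\circ_s(0)-s|>2\Gamma]\le3e^{-z}$. By Cauchy--Schwarz,
\[
\E(|h_s^\circ(0)-s|-2\Gamma)_+\le3\sqrt{se^{-z}}\le1/(2n).
\]
For (b), construct $h^\circ$ at scale $V$ on the clocks of $g$, and let $\phi_s=g_s-g_0-h^\circ_s$. Pair rings do not increase $\sum_v\cosh\phi(v)$. Server rings change a coordinate of $\phi$ by one, at rate at most $2\eta_V$. So for $s\le\tau_V$ we get $\E\cosh\phi_s(0)\le e^{4\eta_Vs}\le e^{4N}$, and
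\[
\E(|\phi_s(0)|-5N)_+\le2e^{-N}\le1/(2n).
\]
Thus \eqref{eq:range} holds in both cases, and we apply Lemma~\ref{lem:width} at scale $V_*$.

Finally, compare $h^\circ$ with a copy started from zero at time $s$ on the same clocks. Lemma~\ref{lem:couple}(a), with $\Psi(j)=|j-s|$, gives $w(t)\le w(s)+w(t-s)$. Average this over $s\in[0,t]$.
\end{proof}

We say that $h$ is \emph{$(f,M)$-tight} on an interval if
\[
\sum_vf(v-u)\one\{|X_s(v)|>M\}\le1/100
\]
for all $u$ and all $s$ in the interval. We use two observations.

\begin{itemize}
\item[(i)] \emph{It suffices to check times spaced at most one apart.} Suppose that $\sum_vf(v-u)(X_s(v)-M)_+\le y$. Loads only increase, so throughout $[s-1,s]$ the servers with $X>M+200y+1$ have weight at most $1/200$. The corresponding statement for $-X$ holds throughout $[s,s+1]$.
\item[(ii)] \emph{Early times are controlled when $m_0=0$.} In that case, let $s\le\tau_V$ and $\max f\le2/V'$. Apply Lemma~\ref{lem:conc} to the positive and negative parts of $X_s$. By Lemma~\ref{lem:apply} and \eqref{eq:dev}, $\sum_vf(v-u)|X_s(v)|\le Cy_V$ except with probability $4e^{-z}$.
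\end{itemize}

We begin with the largest scale.

\begin{lemma}\label{lem:top}
Except with probability $CnTe^{-z}$, the process $h$ is $(q_n,\,C(\Gamma/K+y_n))$-tight on $[\tau_*,3T-1]$. If $m_0=0$, this holds on $[0,3T-1]$.
\end{lemma}
\begin{proof}
Let $A(x)=\frac1n\sum_v|x(v)-\bar x|$ and $\tau=\tau_n$. First consider a load process $h$ started from a deterministic state whose coordinates are within $\Gamma$ of their average. Let $Y$ start from zero, have $\rho=0$, and share the part of the pair clocks with rates $p-\eta_nq_n$. Put $\phi=h-Y$ and $\Phi=\frac1n\sum_v(\phi(v)-\bar\phi)^2$.

Shared rings do not increase $\Phi$. The remaining rings occur at total rate $n\eta_n$, on a uniform pair $(u,v)$ of distinct servers. Each changes $n\Phi$ by at most
\[
1+(h(u)-\bar h)+(h(v)-\bar h)-|h(u)-h(v)|+2|Y(u)-\bar Y|+2|Y(v)-\bar Y|.
\]
The average of $|h(u)-h(v)|$ over these pairs is at least $A(h)$. Hence
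\[
\frac d{ds}\E\Phi\le\eta_n\big(1-\E A(h_s)+4\E A(Y_s)\big).
\]
Initially $\Phi\le\Gamma^2$, and $\E A(Y_s)$ is at most twice the width of $Y$. By Lemma~\ref{lem:apply}(b),
\[
\frac1\tau\int_0^\tau\E A(h_s)\,ds\le1+8\omega+\Gamma/K.
\]
Comparison with a copy started from zero at time $s$ gives $\E A(h_\tau)\le\E A(h_s)+\E A(h^\circ_{\tau-s})$. Averaging over $s$ and using Lemma~\ref{lem:apply}(a), we get $\E A(h_\tau)\le C\omega+\Gamma/K$.

Also $\E|\bar h_\tau-\bar h_0-\tau|\le\sqrt{\tau/n}\le Cy_n$. By Lemma~\ref{lem:conc} and \eqref{eq:dev}, except with probability $4e^{-z}$,
\[
\frac1n\sum_v|h_\tau(v)-\bar h_0-\tau|\le C(\Gamma/K+y_n).
\]
Return to the original process and apply this estimate conditionally on $h_k$, for each integer $k\le3T-\tau$. On $\mathcal R$ the hypothesis on $h_k$ holds, and $|\bar h_k-k|\le y_n$. Since $\max q_n\le2/n$, observations (i) and (ii) complete the proof.
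\end{proof}

The next lemma passes from scale $V$ to scale $V'$. It encloses $h$ between two auxiliary processes that start from constant vectors, so that Lemma~\ref{lem:apply} applies to them.

\begin{lemma}\label{lem:down}
Let $V\in[2,n]$, $M\ge0$ and $[t_1,t_2]\subseteq[0,3T]$, and let $f$ be a probability vector with $\max f\le2/V'$. The following implication holds except with probability $CnTe^{-z}$. If $\mathcal R$ occurs and $h$ is $(q_V,M)$-tight on $[t_1,t_2]$, then $h$ is $(f,M+Cy_V)$-tight on $[t_1+\tau_*+1,t_2-1]$. If $m_0=t_1=0$, the conclusion holds on $[0,t_2-1]$.
\end{lemma}
\begin{proof}
We may round $M$ up to an integer. Write $\eta=\eta_V$ and $\tau=\tau_V$. Let $g^+$ and $g^-$ be auxiliary processes with $p'=p-\eta q_V$, initial values $\lceil2\Gamma\rceil$ and $-\lceil2\Gamma\rceil$, and
\[
\rho^+(x)=\begin{cases}2\eta,&x\le0,\\ \eta/2,&x>0,\end{cases}
\qquad
\rho^-(x)=\begin{cases}3\eta/2,&x<0,\\ 0,&x\ge0.\end{cases}
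\]
Construct $h$ at scale $V$. For an integer $k\ge t_1$, run $g^\pm$ on the clocks that follow time $k$. Under the hypotheses of the implication, we claim that
\begin{equation}\label{eq:sandwich}
g^-_s-M\le h_{k+s}-k\le g^+_s+M\qquad(0\le s\le t_2-k).
\end{equation}
This holds at $s=0$ by $\mathcal R$, and pair rings preserve it. At a server ring, only a coordinate with equality matters. By tightness and \eqref{eq:rate}, $r_u(h)\le\eta/2$ when $X(u)>M$, and $r_u(h)\ge3\eta/2$ when $X(u)<-M$. In all cases $0\le r_u(h)\le2\eta$. So server rings also preserve \eqref{eq:sandwich}.

Next we find a deterministic time $\sigma\le\tau$ with
\begin{equation}\label{eq:sigma}
\E(g^+_\sigma(0)-\sigma)_+\le C\omega.
\end{equation}
Let $a(s)=\E g^+_s(0)-s$. Then $a(0)\le3\Gamma$ and
\[
a'(s)=-\frac\eta2+\frac{3\eta}2\Pr[g^+_s(0)\le s].
\]
Call $s\in[0,\tau]$ \emph{good} if the width of $g^+$ at time $s$ is at most $32\omega$. By Lemma~\ref{lem:apply}(b), the other times have measure at most $\tau/32$. Suppose that $a(s)>1024\omega$ at every good time. Then $\Pr[g_s^+(0)\le s]\le1/32$ at good times, so this probability has integral at most $\tau/16$ over $[0,\tau]$. At a good time $s\ge\tau/2$ we would get
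\[
a(s)\le3\Gamma-N/4+3N/32<0,
\]
because $K\ge20$. This is a contradiction. Hence some good time $\sigma$ has $a(\sigma)\le1024\omega$, and it satisfies \eqref{eq:sigma}.

By \eqref{eq:sigma}, Lemma~\ref{lem:conc} and \eqref{eq:dev}, for each $u$ and $k$,
\[
\sum_vf(v-u)(g^+_\sigma(v)-\sigma)_+\le Cy_V
\]
except with probability $2e^{-z}$. This estimate concerns $g^+$ alone and involves no conditioning on $h$. When \eqref{eq:sandwich} holds, it implies $\sum_vf(v-u)(X_{k+\sigma}(v)-M)_+\le Cy_V$.

The function $s-\E g_s^-(0)$ has derivative $-\frac\eta2+\frac{3\eta}2\Pr[g_s^-(0)\ge s]$. So the same argument bounds $(-X-M)_+$, with a possibly different $\sigma$. A union bound over $u$ and $k$, with observations (i) and (ii), proves the lemma.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $f$ be a probability vector with $\max f=1/U$, and put
\begin{equation}\label{eq:M}
M=C\big(\Gamma/K+\omega\log\log n+\sqrt{K\Gamma z}\;U^{-4\gamma}\big).
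\end{equation}
Except with probability $n^4\Gamma e^{-z}$, the event $\mathcal R$ occurs and $h$ is $(f,M)$-tight on $[T,2T]$. If $m_0=0$, this holds on $[0,2T]$.
\end{lemma}
\begin{proof}
Let $V_0=n$ and $V_{j+1}=V_j'$. Let $V_J$ be the last term that is at least $\max\{U,2\}$. Then $J\le C\log\log n$, $\max f\le2/V_J'$ and $\sum_{j\le J}V_j^{-4\gamma}\le CU^{-4\gamma}$. Start from Lemma~\ref{lem:top}. Use Lemma~\ref{lem:down} to pass from $q_{V_j}$ to $q_{V_{j+1}}$ for each $j<J$, and then from $q_{V_J}$ to $f$. The time lost at either end of $[0,3T]$ is at most $(J+2)(\tau_*+1)\le T$.
\end{proof}

\subsection{Maximum Load}

\begin{theorem}\label{th:main}
Consider a POT policy with a $(\Delta,\theta,\kappa)$-admissible kernel. There is $C=C(\theta,\kappa)$ such that, for all $n\ge C$ and every $m$, with probability at least $1-1/n$,
\[
O_m\le C\Big(\log\log n+\frac{\log n}{\log\Delta}\Big)
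\qquad\text{and}\qquad
\min_vL_m(v)\ge\frac mn-C\log n.
\]
\end{theorem}
\begin{proof}
We first explain how to return to a fixed number $m$ of users. Let $s_*=\lceil3T/2\rceil$. If $m\ge ns_*$, take $m_0=m-ns_*$ and observe $h$ at time $s=s_*$. Otherwise take $m_0=0$ and $s=m/n$. Exactly $ns$ users arrive by time $s$ with probability at least $1/(3\sqrt{2nT})$. Conditionally on this event, $X_s$ has the law of $L_m-m/n$ shifted by a constant in $[0,1)$. So a bound on $X_s$ transfers to $L_m-m/n$, at the cost of an additive $1$ and a factor $n^2\Gamma$ in the failure probability.

\smallskip\noindent\emph{Step 1: a logarithmic two-sided bound.}
Apply Lemma~\ref{lem:chain} with $f$ a point mass, for which tightness means $\max_v|X_s(v)|\le M$. Under \eqref{eq:standing} we get
\[
\pi(M+1)\le(n\Gamma)^6e^{-z}\le e^{-3z/4}.
\]
Choose $K$ to be a large constant, and then choose $c_0\in(0,1)$ small. We have $\omega\le C\sqrt{\log n}+CK\Gamma(\log n)^{-\gamma/2}$ and $\Gamma\ge\log n$. So \eqref{eq:M} gives $M+1\le\Gamma/2$ when $z\le c_0\Gamma$ and $n$ is large. Thus
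\begin{equation}\label{eq:halve}
\pi(\Gamma)\le e^{-z}\quad\text{and}\quad24\log(n\Gamma)\le z\le c_0\Gamma
\qquad\Longrightarrow\qquad\pi(\Gamma/2)\le e^{-3z/4}.
\end{equation}

A crude drift bound, as in \cite{hajek}, starts the iteration. Every pair has positive probability. So the right side of \eqref{eq:energy} is at most $1-c_nS_m$, for some $c_n\in(0,1)$ depending on $n$. Hence $S_m$ has drift at most $-c_n/4$ when $S_m\ge2/c_n$, and its increments are at most $1$ in absolute value. It follows that $\sup_m\E e^{c_nS_m/8}<\infty$. Therefore, for fixed $n$, $\pi(\Gamma)$ decays exponentially in $\Gamma$.

Let $\Gamma_1=C_1\log n$, with $C_1$ a large constant, and let $z(\Gamma)=c_0\sqrt{\Gamma\Gamma_1}$. For $\Gamma\ge\Gamma_1$, the value $z(\Gamma)$ lies in the range required by \eqref{eq:halve}, and $\frac34z(\Gamma)\ge z(\Gamma/2)$. The inequality $\pi(\Gamma)\le e^{-z(\Gamma)}$ holds at $\Gamma=2^i\Gamma_1$ for large $i$. Downward induction on $i$ gives $\pi(\Gamma_1)\le e^{-c_0\Gamma_1}$. We take $c_0C_1\ge50$. This proves the bound on the minimum load.

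\smallskip\noindent\emph{Step 2: most partners of every server are near the mean.}
Now set $\Gamma=\Gamma_1$, $z=c_0\Gamma_1$ and $K=20\Delta^{\gamma/2}$. Apply Lemma~\ref{lem:chain} with $f=p$, so that $U\ge\max\{1,\kappa\Delta\}$. Here
\[
\omega\le C\big(1+\Delta^{-\theta}\sqrt{\log n}+\Delta^{-\gamma/4}(\log n)^{1-\gamma/8}\big).
\]
Thus $M\le C(\log\log n+\Delta^{-\gamma/4}\log n)$. With $\beta=1/100$, on the interval given by that lemma,
\begin{equation}\label{eq:layer}
\sum_vp(v-u)\one\{X_s(v)>M\}\le\beta\qquad\text{for all }u\text{ and }s.
\end{equation}

\smallskip\noindent\emph{Step 3: layered induction.}
We finish with a local form of the layered induction in \cite{abku,tw}. Construct $h$ from independent server clocks of rate $2$ with uniform marks. A ring increases the load when its mark is at most half the current jump rate of that server. For $\beta\le1/100$, let $\Pi_u$ be the Poisson process, of rate $2\beta$, of rings at $u$ with mark at most $\beta$. Put
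\[
Z_u(s)=\sup_{0\le r\le s}\big(\Pi_u(s-r,s]-r/2\big).
\]
These variables are independent over $u$. The process $\beta^{-(\Pi_u(s-r,s]-r/2)}$ is a supermartingale in $r$, because $2\le\frac12\log(1/\beta)$. Hence $\Pr[Z_u(s)\ge x]\le\beta^x$.

Suppose that $\mathcal R$ occurs and that \eqref{eq:layer} holds on $[t_1,t_2]$. While $X(u)>M$, the jump rate at $u$ is at most $2\beta$, so all jumps at $u$ belong to $\Pi_u$. Consider the last time in $[t_1,s]$ at which $X(u)\le M$. If there is none, use $X_{t_1}(u)\le2\Gamma$. In both cases
\begin{equation}\label{eq:queue}
X_s(u)\le M+1+Z_u(s)\qquad(t_1+4\Gamma\le s\le t_2).
\end{equation}
If $m_0=t_1=0$, this holds from time $0$.

The tail bound gives $\E e^{(Z_v-4)_+}\le1+\beta^4$. By convexity, $\E e^{a(Z_v-4)_+}\le1+a\beta^4$ for $a\in[0,1]$. Take $a=Up(v-u)$, multiply over $v$, and use Markov's inequality. Except with probability $e^{-z}$,
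\[
\sum_vp(v-u)(Z_v(s)-4)_+\le\beta^4+z/U.
\]
In that case, the servers with $Z_v(s)>6+2z/\sqrt U$ have weight at most $\max\{\beta^4,U^{-1/2}\}$. Take a union bound over $u$ and integer $s$, and interpolate as in observation (i). We find that \eqref{eq:layer} holds with $(M,\beta)$ replaced by
\[
\big(M+8+2z/\sqrt U,\ \max\{\beta^4,U^{-1/2}\}\big).
\]
The interval shrinks by at most $4\Gamma+1$ at each end, and its left end stays at $0$ if $m_0=0$.

Repeat this while $\beta>U^{-1/2}$. There are $O(\log\log(U+2))$ repetitions, so the observation time remains in the interval. At the end, $\log(1/\beta)\ge c\log\Delta$. A last use of \eqref{eq:queue}, together with $\Pr[\max_uZ_u(s)\ge z/\log(1/\beta)]\le ne^{-z}$, gives
\[
\max_uX_s(u)\le C\Big(\log\log n+\frac{\log n}{\log\Delta}\Big).
\]
The total failure probability, after returning to a fixed $m$, is at most $n^{10}e^{-z}\le1/n$.
\end{proof}

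\begin{remark}
Theorem~\ref{th:main} becomes false if Definition~\ref{def:adm} is extended to $\theta>1$. Let $p$ be uniform on the nonzero elements of a subgroup of index two, apart from a mass $n^{-\theta}$ spread uniformly over the other coset. This kernel satisfies the definition with $\Delta=2$ and a constant $\kappa$. After $m=cn^{2\theta}$ users, the numbers of pairs sampled inside the two cosets differ by order $\sqrt c\,n^\theta$. Only about $cn^\theta$ users have a choice between the cosets. For small $c$, the overload is therefore $\Omega(n^{\theta-1})$ with constant probability.
\end{remark}

\section{Tradeoff between Load and Request Distance}\label{sec:tradeoff}

\subsection{Transport based POT (tPOT)}

Label the servers in space-filling order, fix a coupling that attains $W$, and choose $\Delta\in[2,n]$. Under \emph{tPOT}, a user draws its first server $s_i$ from this coupling, conditionally on its own location. Its second server is $s_{i+\xi}$, where $\xi\in\Z_n\setminus\{0\}$ is drawn independently with
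\[
p(\xi)\propto(\Delta+|\xi|)^{-7/4}.
\]
Here $|\xi|$ is the cyclic distance to $0$. The user joins the less loaded of the two. The policy depends on $\mu$ and on the placement, but not on $m$.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that the following holds for every server placement, every user law $\mu$ and every $D\ge2W+C$. For a suitable $\Delta$, tPOT is fair and has expected request distance at most $D$. For every $m$, with probability at least $1-1/n$, it satisfies
\[
O_m\le C\Big(\log\log n+\frac{\log n}{\log D}\Big).
\]
\end{theorem}
\begin{proof}
The index $i$ is uniform, so tPOT has kernel $p$ on $\Z_n$ and is fair. The normalizing sum of $p$ is $\Theta(\Delta^{-3/4})$. Hence $\max p\le C/\Delta$ and $\E\sqrt{|\xi|}\le C\sqrt\Delta$. By \eqref{eq:curve} and the triangle inequality, even the farther sampled server is at expected distance at most $W+C_0\sqrt\Delta$, for an absolute constant $C_0\ge1$.

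Given $V$, let $f_V$ be uniform on an interval of $\ell=\lceil\max\{V,\Delta\}\rceil$ labels. Then $\hat f_V\le1/\ell$, and $\hat f_V(x)=0$ for $|x|\ge\ell$. For $0<|x|<\ell$ we have $p(x)\ge c\Delta^{3/4}\ell^{-7/4}$. So $p$ is $(\Delta,3/4,\kappa)$-admissible for an absolute constant $\kappa$.

Take $\Delta=\min\{n,(D/(2C_0))^2\}$. The request distance is then at most $D$, and $\Delta\ge\min\{n,D\}$ once $D\ge4C_0^2$. Theorem~\ref{th:main} gives the load bound.
\end{proof}

\subsection{Lower Bound for Fair Policies}

The first lemma adapts the repeated-edge argument of \cite{kp} to large $m$.

\begin{lemma}\label{lem:pairs}
Fix $a\in(0,1]$. Suppose that a fair POT policy has at least $an$ disjoint pairs of servers that are each sampled with probability at least $1/(nH)$, where $H\ge2$. Then for $m\ge n\log n$, w.h.p.,
\[
O_m\ge c(a)\Big(\log\log n+\frac{\log n}{\log H}\Big).
\]
\end{lemma}
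\begin{proof}
For an integer $j\ge1$, define the \emph{slack} of a server as $m/n+j$ minus its current load. If a slack is ever negative, then $O_m>j$. So whenever we condition on an intermediate state, we may assume that all slacks are non-negative.

First let $j=\lfloor c\log\log n\rfloor$, and condition on $L_{m-4n}$. The average slack is $j+4$, so at least $3n/4$ servers have slack at most $4(j+4)$. By fairness, a user samples two such servers with probability at least $1/2$. W.h.p., at least $n$ of the last $4n$ users do so. Apply Proposition~\ref{prop:vocking} to the first $n$ of them, treating the other users as independent randomness of the placement rule. Some server receives $\Omega(\log\log n)$ of these users. For small $c$, this exceeds its slack.

Next let $j=\lfloor c\log n/\log H\rfloor$. We may assume $j\ge1$, since otherwise the first part suffices. Condition on $L_{m-jn}$. The average slack is $2j$, so at most $an/2$ servers have slack above $4j/a$. Hence at least $an/2$ of the given pairs have total slack at most $8j/a$. It suffices that one of them is sampled at least $k=\lfloor8j/a\rfloor+1$ more times. For each pair, this has probability at least
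\[
\binom{jn}{k}(nH)^{-k}\Big(1-\frac1{nH}\Big)^{jn}\ge\Big(\frac a{9H}\Big)^ke^{-j}\ge n^{-1/2},
\]
provided that $c$ is small in terms of $a$. Multinomial counts are negatively associated \cite{jp}. So the probability that no pair succeeds is at most $e^{-a\sqrt n/2}$.
\end{proof}

A policy might try to save distance by sampling a remote server and rarely joining it. The next lemma limits this.

\begin{lemma}\label{lem:far}
Under a fair POT policy, let each user designate a nearest one of its two sampled servers, without looking at the loads. There is an absolute constant $a_0>0$ such that, for $m\ge n\log n$, the expected number of users who join the other server is at least $a_0m$.
\end{lemma}
\begin{proof}
Let $(u,v)$ be an independent fresh pair, with $u$ designated. Summing \eqref{eq:energy} and using Markov's inequality gives
\begin{equation}\label{eq:smalldiff}
\sum_{i<m}\Pr\big[\,|L_i(u)-L_i(v)|>8\,\big]\le m/8.
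\end{equation}
Let $B$ be a large integer constant and let $Bn\le i<m$. Among the $Bn$ users ending with user $i$, let $N_i(x)$ be the number who designate server $x$, and let $Y_i$ be the number who do not join their designated server. Put $L'_i=L_{i-Bn}+N_i$.

With probability at least $1/2$, the server $u$ is one whose designation probability is at least $1/(2n)$. Condition on such a pair $(u,v)$, on $L_{i-Bn}$ and on $N_i(v)$. By fairness, $N_i(v)\le Bn/2$ except with probability $4/n$. In that case $N_i(u)$ is binomial with variance at least $B/5$, so it takes any given value with probability at most $C/\sqrt B$. For large $B$ it follows that $\Pr[|L'_i(u)-L'_i(v)|>8]\ge3/8$.

The vectors $L_i$ and $L'_i$ differ at no more than $2Y_i$ servers. By fairness,
\[
\Pr\big[\,|L_i(u)-L_i(v)|>8\,\big]\ge3/8-4\E Y_i/n.
\]
Sum over $i$ and compare with \eqref{eq:smalldiff}. Since $m\ge3Bn$, we get $\sum_i\E Y_i\ge mn/32$. Each user is counted in at most $Bn$ of the $Y_i$. So the lemma holds with $a_0=1/(32B)$.
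\end{proof}

\begin{theorem}\label{th:lower}
Let the users be uniform on $\mathcal D$ and the servers be placed arbitrarily. Let $m\ge n\log n$ and $D\ge2$. Every fair POT policy with expected request distance at most $D$ satisfies, w.h.p.,
\[
O_m\ge c\Big(\log\log n+\frac{\log n}{\log D}\Big),
\]
where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Put $r=2D/a_0$. The expected fraction of users with request distance above $r$ is at most $a_0/2$. By Lemma~\ref{lem:far}, a user therefore has \emph{both} sampled servers within distance $r$ with probability at least $a_0/2$.

Partition $\mathcal D$ into at most $4n$ equal squares of side at most one. The expected number of servers within distance $r$ of the square of a uniform user is at most $C(r+2)^2$. So this number is at most $CD^2$, except with probability $a_0/4$. Consequently, some set of at most $CnD^4$ pairs has total sampling probability at least $a_0/4$.

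For a larger constant $C'$, the pairs of probability at least $1/(C'nD^4)$ then have total probability at least $a_0/8$. Take a maximal disjoint family of these pairs. Its servers meet every such pair, so by fairness the family has at least $a_0n/32$ members. Apply Lemma~\ref{lem:pairs} with $H=C'D^4$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the tradeoff stated in the abstract.

\begin{remark}
Suppose that users and servers are both placed uniformly at random and that $m\ge n\log n$. Then $W=\Theta(\sqrt{\log n})$ w.h.p.\ \cite{akt}. So tPOT attains the least possible order of long-run request distance, with overload $O(\log n/\log\log n)$. No fair POT policy improves this order at any polylogarithmic distance. The classical overload $O(\log\log n)$ is first reached at distance $n^{\Theta(1/\log\log n)}$, whereas classical POT has distance $\Theta(\sqrt n)$.
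\end{remark}

\section{Decay based POT with Grid Placement}\label{sec:dpot}

Under \emph{$\alpha$-dPOT}, a user at $x$ samples two servers without replacement, giving server $v$ the weight $d(x,v)^{-\alpha}$. The dPOT policy of \cite{source} is the case $\alpha=2$.

\begin{theorem}\label{th:dpot}
Consider the grid placement with uniform users, and fix $\alpha\in[0,4)$. For $m\ge n\log n$, the overload of $\alpha$-dPOT is w.h.p.
\[
O_m=\begin{cases}
\Theta(\log\log n),&0\le\alpha<2,\\
\Theta(\log n/\log\log n),&\alpha=2,\\
\Theta(\log n),&2<\alpha<4.
\end{cases}
\]
The upper bounds hold for every $m$. For $3<\alpha<4$, the expected request distance is $O(1)$. All constants depend only on $\alpha$.
\end{theorem}
\begin{proof}
Take $G=\Z_{\sqrt n}^2$. By translation and reflection symmetry, the policy has a kernel $p$. Let $Z=\sum_v(1+|v|)^{-\alpha}$ and $\nu(v)=(1+|v|)^{-\alpha}/Z$. In the three cases, $Z$ has order $n^{1-\alpha/2}$, $\log n$ and $1$.

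With probability at least $1/2$, a user is at distance at least $1/4$ from its nearest server $v_0$. The weight of each server $v$ is then of order $(1+|v-v_0|)^{-\alpha}$. Hence
\begin{equation}\label{eq:plow}
p(x)\ge c\hat\nu(x)\ge c\nu(0)\nu(x)\qquad(x\ne0).
\end{equation}

For any user, each server other than $v_0$ has weight at most $2^\alpha$. The total weight remains at least $cZ$ after any one server is removed. So a specified server other than $v_0$ is obtained with probability at most $C/Z$ in either draw. For the two samples to differ by a given $x\ne0$, either the first must be $v_0-x$, or the second must be a server other than $v_0$ that is determined by the first. Thus $\max p\le C/Z$. For $\alpha>3$, these bounds on the total weight also show that each sample is at expected distance at most $1+C\sum_v(1+|v|)^{1-\alpha}=O(1)$.

\emph{Upper bound for $2<\alpha<4$.} Let $f_V$ be uniform on a square of side $\lceil\sqrt V\rceil$. By \eqref{eq:plow}, $p(x)\ge c|x|^{-\alpha}\ge cV^{1-\alpha/2}\hat f_V(x)$ for $x\ne0$. So $p$ is admissible with $\Delta=2$, $\theta=\max\{1/2,\alpha/2-1\}$ and a constant $\kappa$.

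\emph{Upper bound for $\alpha\le2$.} Take $\Delta=\min\{Z,n^{1/4}\}$ and $\theta=1/2$. For $V\le\sqrt n$, let $f_V$ be $\nu$ conditioned on $|v|\ge n^{1/4}$. This event has $\nu$-probability at least $c$. Hence $\max f_V\le Cn^{-\alpha/4}/Z\le n^{-1/2}$, and $p\ge c\hat f_V$ away from $0$. For $V>\sqrt n$, let $f_V$ be uniform on $G$. This suffices because $p(x)\ge c\min\nu\ge c/(n\log n)$ for $x\ne0$, while $\eps(V)\le n^{-1/8}$. So $p$ is admissible with a constant $\kappa$.

Theorem~\ref{th:main} now gives all three upper bounds.

\emph{Lower bounds.} The grid has at least $n/3$ disjoint pairs of adjacent servers. By \eqref{eq:plow}, each is sampled with probability at least $c/(nZ^2)$. Apply Lemma~\ref{lem:pairs} with $H=CZ^2$.
\end{proof}

\begin{remark}
On the grid, dPOT falls short of POT already at $m=n$. Let $k=\lfloor c\log n/\log\log n\rfloor$ with $c$ small. Each adjacent pair is sampled at least $k$ times with probability at least $e^{-1}(Ck\log^2n)^{-k}\ge n^{-1/2}$. As in Lemma~\ref{lem:pairs}, some server then has load at least $k/2$ w.h.p.
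\end{remark}

\section{Conclusion}\label{sec:con}

For uniform users, $m\ge n\log n$ and budgets $D\ge2W+C$, we showed that the best overload of a fair POT policy is $\Theta(\log\log n+\log n/\log D)$, whatever the server placement. It is attained by an optimal transport step followed by one heavy-tailed sample. The same analysis gives the order of the overload of decay based sampling on the grid for exponents $0\le\alpha<4$.

The upper bound needs a heavy tail and a translation invariant labeling. It therefore does not apply to sPOT, or to dPOT with randomly placed servers. The lower bound does not cover policies that are not fair, that choose their samples using the loads, or that may prefer a more loaded server because it is closer. Extending the tradeoff to these policies, and to users who eventually depart, is a natural next step.

\end{document}
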